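\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=.8in]{geometry}
\usepackage{enumitem}
\usepackage[breaklinks=true]{hyperref}
\hypersetup{colorlinks=true, citecolor=red, linkcolor=blue}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\newtheorem{co}[tm]{Corollary}
\newtheorem{ex}[tm]{Example}
\newtheorem{re}[tm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}

\renewcommand{\P}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Ez}{\mathbb E_z}
\newcommand{\Exp}[1]{\exp\left(#1\right)}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\X}{\mathbf X}
\newcommand{\R}{\mathbb R}
\renewcommand{\c}{\mathbf c}
\newcommand{\eps}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title[When Hoeffding outruns Janson]{When Hoeffding outruns Janson: Dependency graphs with unbounded fractional chromatic number and Hoeffding constant at most $2+\eps$}
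\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the bounds of Janson and of Zhang for sums of bounded graph-dependent variables can be arbitrarily far from the truth.
For every $\eps>0$, we construct dependency graphs (in the strong sense) on which Hoeffding's inequality holds with a factor $2+\eps$ for all choices of the ranges of the variables, although for one choice both bounds have an arbitrarily large factor.
The number $2$ cannot be lowered.
We also construct graphs on which, for variables of equal range, the factors in both bounds can be replaced by a constant times their logarithms.
\end{abstract}

\maketitle

\section{Introduction}

Hoeffding's inequality \cite{hoeffding} states that a sum of bounded independent random variables has Gaussian tails.
When the dependencies among the summands are described by a graph, the usual remedy is to cover the graph by simple induced subgraphs, bound each part, and recombine the parts by convexity.
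Janson \cite{janson2004} used independent sets as the parts, and Zhang \cite{zhang} improved the resulting bound by allowing forests.
In this note we ask how much further such bounds can be improved when the graph is all that is known about the dependencies.

Graphs are finite and simple. For a graph $G$ and $S\subseteq V(G)$, we write $G[S]$ for the induced subgraph, $\alpha(G)$ for the independence number and $\chi_f(G)$ for the fractional chromatic number.
We write $[n]=\{1,\ldots,n\}$ and $\R_+=[0,\infty)$. The Euclidean norm is $\|\cdot\|_2$, the all-ones vector is $\mathbf 1$, and $\log$ is the natural logarithm.
We work with the strong notion of a dependency graph, as in \cite{zhang}.

\begin{df}[Dependency graph]
A random vector $\X=(X_v)_{v\in V(G)}$ is \emph{$G$-dependent} if $(X_v)_{v\in S}$ is independent of $(X_v)_{v\in T}$ whenever $S$ and $T$ are disjoint and no edge of $G$ joins them.
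For $\c\in\R_+^{V(G)}$, the vector $\X$ is \emph{$\c$-bounded} if each $X_v$ lies in a fixed real interval of length $c_v$.
\label{dep}
\end{df}

Throughout, $S_\X:=\sum_{v}(X_v-\E{X_v})$ denotes the centred sum.

\begin{tm}[Janson \cite{janson2004}]
If $\X$ is $G$-dependent and $\c$-bounded, then for all $t>0$,
\begin{align*}
\P{S_\X\ge t}\le\Exp{-\frac{2t^2}{\chi_f(G)\|\c\|_2^2}}.
\end{align*}
\label{janson}
\end{tm}

A \emph{fractional forest cover} of $G$ is a family $\{(F_i,w_i)\}_i$ in which each $F_i\subseteq V(G)$ induces a forest, $w_i\ge0$, and $\sum_{i:v\in F_i}w_i=1$ for every vertex $v$.
For a set $F$ inducing a forest, put
\begin{align*}
Q(F):=\sum_{\{u,v\}\in E(G[F])}(c_u+c_v)^2+\sum_{T}\min_{v\in T}c_v^2,
\end{align*}
where $T$ runs over the components of $G[F]$.
Let $D(G,\c)$ be the minimum of $\big(\sum_iw_i\sqrt{Q(F_i)}\big)^2$ over all fractional forest covers.

\begin{tm}[Zhang \cite{zhang}]
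We have $D(G,\c)\le\chi_f(G)\|\c\|_2^2$. If $\X$ is $G$-dependent and $\c$-bounded, then for all $t>0$,
\begin{align*}
\P{S_\X\ge t}\le\Exp{-\frac{2t^2}{D(G,\c)}}.
\end{align*}
\label{zhang}
\end{tm}

Zhang and Amini \cite{survey} give a related bound based on tree-partitions, and Pelekis, Ramon and Wang \cite{prw} derive Janson's bound from a H\"older-type inequality.
Much better constants are known when the $X_v$ are functions of independent variables, each of which influences few summands \cite{glss,wrg}.
That is an additional assumption on $\X$, which does not follow from $G$-dependence.

We compare Theorems \ref{janson} and \ref{zhang} with the best constant that the graph alone guarantees.

\begin{df}[Hoeffding constant]
The \emph{Hoeffding constant} $h(G)$ is the least number $h$ such that
\begin{align*}
\log\E{e^{S_\X}}\le\frac h8\|\c\|_2^2
\end{align*}
for every $\c\in\R_+^{V(G)}$ and every $G$-dependent $\c$-bounded vector $\X$.
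\end{df}

Applying the definition to $s\X$ and optimising Markov's inequality over $s>0$ gives
\begin{align}
\P{S_\X\ge t}\le\Exp{-\frac{2t^2}{h(G)\|\c\|_2^2}}\qquad\text{for all }t>0.
\label{tail}
\end{align}
An edgeless graph has $h(G)=1$, and Janson's proof shows that $h(G)\le\chi_f(G)$ in general.

\section{Results}

We give two constructions. The first reaches the smallest possible constant, and beats the covering bounds for variables of very different ranges. The second beats them for variables of equal range.

\subsection{Concentration with factor $2+\eps$}

Our main result says that a graph may be very hard to cover by forests and still make bounded sums concentrate almost as well as a forest does.

\begin{tm}
For all $\eps>0$ and $K\ge1$ there is a graph $G$ with the following two properties.
\begin{enumerate}[label=(\roman*)]
\item We have $h(G)\le2+\eps$. Thus for every $\c\ne\mathbf 0$, every $G$-dependent $\c$-bounded $\X$ and every $t>0$,
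\begin{align}
\P{S_\X\ge t}\le\Exp{-\frac{2t^2}{(2+\eps)\|\c\|_2^2}}.
\label{main-ie}
\end{align}
\item There is a positive vector $\c^*$ with $D(G,\c^*)\ge K\|\c^*\|_2^2$. In particular, $\chi_f(G)\ge K$.
\end{enumerate}
\label{main}
\end{tm}

So $h(G)$ has no lower bound that tends to infinity with $\chi_f(G)$, and we can name the best lower bound exactly.

\begin{co}
For every $K>1$, we have $\inf\{h(G):\chi_f(G)\ge K\}=2$.
\label{inf}
\end{co}

\begin{proof}
The upper bound is Theorem \ref{main}. If $\chi_f(G)>1$, then $G$ has an edge $\{u,v\}$. Let $X_u=X_v$ be uniform on $\{-s/2,s/2\}$ and let all other variables vanish. Then $\log\cosh s\le h(G)s^2/4$, and $s\to0$ gives $h(G)\ge2$.
\end{proof}

\begin{re}
The number $2$ is also optimal in the tail bound \eqref{main-ie}.
A graph with large $\chi_f$ has a large matching, say with $m$ edges.
Take an independent fair $\{0,1\}$-variable for each edge of the matching, copy it to both endpoints, and put $X_v=c_v=0$ elsewhere.
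Then $\|\c\|_2^2=2m$, and $S_\X/\sqrt m$ is asymptotically standard normal.
A factor $h<2$ in place of $2+\eps$ would give $\P{S_\X\ge x\sqrt m}\le e^{-x^2/h}$, which is false for a suitable $x$ and all large $m$.
\end{re}

\begin{re}
Zhang proves Theorem \ref{zhang} for forest-decomposable $\c$-Lipschitz functions, which by definition split along every fractional forest cover.
The cover by singletons shows that such a function equals $\sum_vf_v(x_v)$, where $f_v$ has oscillation at most $c_v$.
Hence \eqref{tail} and \eqref{main-ie} hold for these functions too.
\end{re}

\subsection{Concentration for equal ranges}

The entries of $\c^*$ in Theorem \ref{main} have very different sizes.
For $\c=\mathbf1$ we obtain an exponential improvement, on explicit graphs.

\begin{tm}
For every integer $k\ge1$ there is a triangle-free graph $G$ such that, with $n=|V(G)|$,
\begin{align*}
h(G)\le k+1,\qquad \alpha(G)\le2^{1-k}n,\qquad\text{and}\qquad D(G,\mathbf1)\ge2^{k-2}n.
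\end{align*}
In particular, $\chi_f(G)\ge2^{k-1}$ and $h(G)\le2+\log_2\chi_f(G)$.
\label{equal}
\end{tm}

\begin{ex}
Take $k=20$, and let $\X$ be a $G$-dependent vector of fair $\{0,1\}$-variables.
By \eqref{tail}, the probability that all $n$ variables equal $1$ is at most $\exp(-n/42)$.
Theorems \ref{janson} and \ref{zhang} give nothing smaller than $\exp(-n/2^{19})$, and neither does restricting to a largest independent set.
\end{ex}

\section{Proofs}

We need some further notation. For a bounded random variable $S$, let
\begin{align*}
\Lambda(S):=\log\E{e^S}.
\end{align*}
The functional $\Lambda$ is convex by H\"older's inequality, and it is additive over independent summands.
Hoeffding's lemma \cite{hoeffding} says that $\Lambda(Y)\le c^2/8$ if $Y$ is centred and lies in an interval of length $c$. Such a variable also satisfies $|Y|\le c$ and $\Var Y\le c^2/4$.
By repeated use of Definition \ref{dep}, disjoint and pairwise non-adjacent vertex sets carry mutually independent variables.
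We write $N^+(v)$ for the set consisting of $v$ and its neighbours.
The letter $z$ denotes an auxiliary random choice, independent of $\X$, and $\Ez$ averages over $z$ only. The operators $\Lambda$ and $\Var$ always act with $z$ fixed.

The lower bounds on $D(G,\c)$ come from the weighted independence number
\begin{align*}
\alpha(G,\c):=\max\Big\{\sum_{v\in I}c_v^2: I\text{ is an independent set of }G\Big\}.
\end{align*}

\begin{lm}
For every graph $G$ and every $\c\ne\mathbf0$, we have $D(G,\c)\ge\|\c\|_2^4/(2\alpha(G,\c))$.
\label{cover}
\end{lm}

\begin{proof}
Let $F$ induce a forest. Each vertex of $G[F]$ lies on an edge or is a component, so $Q(F)\ge\sum_{v\in F}c_v^2$. As $G[F]$ is bipartite, $\sum_{v\in F}c_v^2\le2\alpha(G,\c)$. Therefore every fractional forest cover satisfies
\begin{align*}
\sum_iw_i\sqrt{Q(F_i)}\ge\sum_iw_i\frac{\sum_{v\in F_i}c_v^2}{\sqrt{2\alpha(G,\c)}}=\frac{\|\c\|_2^2}{\sqrt{2\alpha(G,\c)}}.
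\end{align*}
Squaring proves the lemma.
\end{proof}

\begin{re}
The same lower bound holds for the denominator in the tree-partition bound of \cite{survey}, so our examples beat that bound as well.
That denominator is at least $\sum_P(\sum_{v\in P}c_v)^2$, where $P$ runs over the parts of a partition whose quotient graph is a forest.
Choose a vertex of largest $c_v$ in each part. The chosen vertices induce a forest, so the Cauchy--Schwarz inequality gives
$\|\c\|_2^4\le2\alpha(G,\c)\sum_P(\sum_{v\in P}c_v)^2$.
\end{re}

\subsection{Proof of Theorem \ref{main}}

Here is the plan.
The graph has many levels of rapidly increasing size, and its vertices carry labels.
The labels provide a random half of the vertex set that contains any given edge with small probability. This keeps the variance factor close to $2$, but does not by itself control tails.
Given $\c$, the number $\|\c\|_2^2$ singles out one level.
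The earlier levels are too small to matter, because the variables are bounded.
In the later levels, the vertices with large $c_v$ are few and therefore span a sparse graph, which the random half breaks up.
The remaining variables are so small that their sum is governed by its variance.

We begin with this last point. Estimates of the following kind also follow from cumulant bounds for dependency graphs \cite{janson1988,fmn}; we give a direct proof.

\begin{lm}
Let $G$ be a graph with $|N^+(v)|\le\Delta$ for all $v$. Let $(Z_v)$ be centred and $G$-dependent, with $|Z_v|\le b_v\le\tau$ and $\Delta\tau\le1/4$. Then $S=\sum_vZ_v$ satisfies
\begin{align*}
\Lambda(S)\le\frac12\Var S+9\Delta^2\tau\sum_vb_v^2.
\end{align*}
\label{small}
\end{lm}

\begin{proof}
For $s\in[0,1]$, let $\phi(s)=\Lambda(sS)$, and let $\mathbb E_s$ be the expectation under the law with density proportional to $e^{sS}$. Then $\phi'(s)=\sum_v\mathbb E_s[Z_v]$.

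Fix $v$ and put $T_v=\sum_{u\in N^+(v)}Z_u$, so that $|T_v|\le\Delta\tau$.
Since $Z_v$ is centred and independent of $S-T_v$, we have $\mathbb E_s[Z_ve^{-sT_v}]=0$.
Using $|1-e^{-x}-x|\le x^2$ for $|x|\le1$, we get
\begin{align}
\mathbb E_s[Z_v]=\mathbb E_s\left[Z_v(1-e^{-sT_v})\right]
\le\sum_{u\in N^+(v)}\Big(s\,\mathbb E_s[Z_uZ_v]+\Delta\tau\,b_ub_v\Big).
\label{one}
\end{align}

Now fix $u\in N^+(v)$, and let $T$ be the sum of $Z_w$ over $w\in N^+(u)\cup N^+(v)$. Then $|T|\le2\Delta\tau$.
Let $\mathbb E'$ be the expectation under the law with density proportional to $e^{s(S-T)}$.
The pair $(Z_u,Z_v)$ is independent of $S-T$, so $\mathbb E'[Z_uZ_v]=\E{Z_uZ_v}$.
The density of the first tilted law with respect to the second is $e^{sT}/\mathbb E'[e^{sT}]$. It lies in $[e^{-4\Delta\tau},e^{4\Delta\tau}]$, hence within $8\Delta\tau$ of $1$. Thus
\begin{align}
\mathbb E_s[Z_uZ_v]\le\E{Z_uZ_v}+8\Delta\tau\,b_ub_v.
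\label{two}
\end{align}

Summing over all $v$ and all $u\in N^+(v)$, we have $\sum\E{Z_uZ_v}=\Var S$ and $\sum b_ub_v\le\Delta\sum_vb_v^2$.
So \eqref{one} and \eqref{two} give $\phi'(s)\le s\Var S+9\Delta^2\tau\sum_vb_v^2$, and it remains to integrate over $[0,1]$.
\end{proof}

The labels come from the following case of the Frankl--Wilson theorem.

\begin{lm}[{\cite[Theorem 1]{fw}}]
Let $p$ be a prime and $k\ge p$. If $\mathcal F$ is a family of $k$-subsets of $[2k]$ with $|a\cap b|\not\equiv k\pmod p$ for all distinct $a,b\in\mathcal F$, then $|\mathcal F|\le\binom{2k}{p-1}$.
\label{FW}
\end{lm}

\begin{lm}
For all $\theta_0,\delta>0$ there are integers $1\le\ell<k$ with $\ell/(2k)\le\theta_0$ such that every family of at least $\delta\binom{2k}{k}$ of the $k$-subsets of $[2k]$ contains sets $a,b$ with $|a\cap b|=\ell$.
\label{labels}
\end{lm}

\begin{proof}
Take a large prime $p$, and put $\ell=\lceil p^{3/4}\rceil<p$ and $k=p+\ell$.
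The only integer in $[0,k-1]$ congruent to $k$ modulo $p$ is $\ell$.
By Lemma \ref{FW}, a family with no intersection of size $\ell$ has density at most
\begin{align*}
\binom{2k}{k-\ell-1}\Big/\binom{2k}{k}=\prod_{i=1}^{\ell+1}\left(1-\frac{2i-1}{k+i}\right)\le\Exp{-\frac{(\ell+1)^2}{2k}}.
\end{align*}
Both this quantity and $\ell/(2k)$ tend to $0$ as $p\to\infty$.
\end{proof}

We now fix the parameters. Given $\eps$ and $K$, let $\delta=1/(6K)$ and $\eta=\eps/24$.
Choose $k$ and $\ell$ by Lemma \ref{labels} so that $\theta:=\ell/(2k)\le1/16$ and
\begin{align}
\kappa:=\frac{\big(\sqrt{1/2+2\theta}+\sqrt{12\theta}\big)^2}{(1/2-4\theta)^2}\le2+\frac\eps3.
\label{kappa}
\end{align}
This is possible because $\kappa\to2$ as $\theta\to0$.
A \emph{label} is a $k$-subset of $[2k]$, and there are $q=\binom{2k}{k}$ labels. Two labels are \emph{compatible} if they share exactly $\ell$ elements; every label is compatible with at least one other.
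Choose an integer $r\ge2$ with
\begin{align}
(1-\delta/q)^{\delta r-1}\le\delta/2.
\label{r}
\end{align}
Finally, let $N$ be an integer that is sufficiently large in terms of all these parameters. Put $m_j=N^{25^r-25^{r-j}}$ for $j\in[r]$ and $d_j=N^{25^{r-j-1}}$ for $j\in[r-1]$. Then
\begin{align}
d_j\ge N,\qquad m_{j+1}=d_j^{24}m_j,\qquad m_r\le d_jm_{j+1}.
\label{scales}
\end{align}

The vertex set of $G$ is a disjoint union of levels $V_1,\ldots,V_r$.
Level $V_j$ contains, for each label $a$, a set $V_j(a)$ of $m_j$ vertices labelled $a$.
We use $V_{<j}$, $V_{>j}$ and $V_{\ge j}$ for the corresponding unions of levels.
For all $i<j$, each vertex $v\in V_j$ chooses a \emph{parent} uniformly among the vertices of $V_i$ whose labels are compatible with its own.
All choices are independent, and the edges of $G$ join vertices to their parents.
So each level is an independent set, adjacent vertices have compatible labels, and each vertex of $V_{>j}$ has exactly one neighbour in $V_j$.

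Without the labels, this is the graph of Janzer, Steiner and Sudakov \cite{jss}, which builds on the construction of Pyber, R\"odl and Szemer\'edi \cite{prs}. The proofs of (P1) and (P3) below adapt their union bounds.

\begin{lm}
With probability tending to $1$ as $N\to\infty$, the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item Every independent set $I$ satisfies $\sum_{j\in[r]}|I\cap V_j|/|V_j|<3\delta r$.
\item For every $j\in[r-1]$, the graph $G[V_{>j}]$ has maximum degree less than $d_j^2$.
\item For every $j\in[r-1]$, each non-empty $U\subseteq V_{>j}$ with $|U|\le d_j^{12}m_j$ spans fewer than $2|U|$ edges.
\end{enumerate}
\label{random}
\end{lm}

\begin{proof}
Let $n=|V(G)|$. It is polynomial in $N$, and $n\le rqd_jm_{j+1}$ for all $j\in[r-1]$ by \eqref{scales}.

(P1). For $j\ge2$, a label $a$ and a fixed set $J\subseteq V_{<j}$, let $\pi_j(a,J)$ be the probability that a given vertex of $V_j(a)$ has no parent in $J$.
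By Hoeffding's inequality, the proportion of vertices in $V_j(a)$ with no parent in $J$ is less than $\pi_j(a,J)+\delta/2$, except with probability at most $\exp(-\delta^2m_j/2)$.
There are $2^{|V_{<j}|}=e^{o(m_j)}$ sets $J$. So we may assume that this estimate holds for all $j$, $a$ and $J$.

Suppose that an independent set $I$ violates (P1), and put $\beta_j(a)=|I\cap V_j(a)|/m_j$.
The average of $\sum_j\beta_j(a)$ over all labels $a$ is at least $3\delta r$. Hence at least $\delta q$ labels satisfy $\sum_j\beta_j(a)\ge2\delta r$, and by Lemma \ref{labels} two of them, $a$ and $b$, are compatible.
Call a level $j$ \emph{rich} for a label $a$ if $\beta_j(a)\ge\delta$. Each of $a$ and $b$ has at least $\delta r$ rich levels.
Let $j$ be the last level that is rich for one of them, say for $a$.
Then at least $\delta r-1>0$ levels $i<j$ are rich for $b$.
In each of these levels, $I$ contains at least $\delta m_i$ of the at most $qm_i$ possible parents of a vertex labelled $a$.
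By \eqref{r}, $\pi_j(a,I\cap V_{<j})\le\delta/2$.
No vertex of $I$ has a parent in $I$, so $\beta_j(a)<\delta$, a contradiction.

(P2). A vertex $u\in V_{>j}$ has fewer than $r$ parents. The other vertices choose $u$ as a parent independently, each with probability at most $1/m_{j+1}$. The expected number that do so is at most $rqd_j$.
By the Chernoff bound, for large $N$ this number exceeds $d_j^2/2$ with probability at most $2^{-d_j^2/2}$. A union bound over $u$ and $j$ gives (P2).

(P3). Any $2s$ prescribed pairs in $V_{>j}$ are all edges with probability at most $m_{j+1}^{-2s}$.
For $1\le s\le d_j^{12}m_j=d_j^{-12}m_{j+1}$, the probability that some $s$-subset of $V_{>j}$ spans at least $2s$ edges is therefore at most
\begin{align*}
\binom ns\binom{\binom s2}{2s}m_{j+1}^{-2s}
\le\left(\frac{en}{s}\right)^s\left(\frac{es}{4m_{j+1}}\right)^{2s}
=\left(\frac{e^3ns}{16m_{j+1}^2}\right)^s
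\le\left(2rq\,d_j^{-11}\right)^s.
\end{align*}
The sum over $s\ge1$ and $j$ tends to $0$.
\end{proof}

From now on, $G$ is a fixed graph satisfying (P1)--(P3). The next lemma shows that any small set of vertices can be enclosed in a set whose incident edges have an orientation with small out-degrees.

\begin{lm}
Let $j\in[r-1]$ and $H_0\subseteq V_{>j}$ with $|H_0|\le d_j^{12}m_j/2$.
Then there is a set $W\subseteq V_{>j}\setminus H_0$ such that the edges of $G[V_{\ge j}]$ not contained in $W$ can be oriented with all out-degrees at most $4$.
\label{orient}
\end{lm}

\begin{proof}
Starting from $H_0$, keep adding a vertex of $V_{>j}$ that has at least four neighbours in the current set, until there is none. Call the resulting set $H$.
If $H_0$ is empty, then so is $H$.
Otherwise, $|H_0|$ additions would produce $2|H_0|$ vertices spanning at least $4|H_0|$ edges, contrary to (P3).
In both cases $|H|\le d_j^{12}m_j$.

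By (P3), every non-empty induced subgraph of $G[H]$ has a vertex of degree at most $3$.
Remove such vertices one at a time, directing their remaining edges outwards. This orients $G[H]$ with out-degrees at most $3$.
Let $W=V_{>j}\setminus H$, and direct the edges between $W$ and $H$ towards $H$. Each vertex of $W$ has at most three such edges.
Finally, direct the edges between $V_{>j}$ and $V_j$ towards $V_j$, which adds one to each out-degree in $V_{>j}$.
\end{proof}

The labels enter through the following random set. Let $z$ be uniform on $[2k]$, and let $A=A(z)$ be the set of vertices whose label contains $z$. Then
\begin{align}
\P{v\in A}=\frac12\quad\text{for every vertex }v,
\qquad
\P{u,v\in A}=\theta\quad\text{for every edge }\{u,v\}.
\label{A}
\end{align}

\begin{lm}
Let $(Z_v)_{v\in W}$ be bounded, centred and $G[W]$-dependent, where $W\subseteq V(G)$. For $U\subseteq W$, write $Z(U)=\sum_{v\in U}Z_v$ and $\sigma(U)=\sum_{v\in U}\Var Z_v$.
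Let $B=B(z)\subseteq A$ satisfy $\P{v\in A\setminus B}\le4\theta$ for all $v\in W$. Then
\begin{align*}
\Ez\Var Z(W\cap B)\le\big(\sqrt{1/2+2\theta}+\sqrt{12\theta}\big)^2\sigma(W).
\end{align*}
\label{variance}
\end{lm}

\begin{proof}
Fix $U\subseteq W$. Distinct non-adjacent variables are uncorrelated, so \eqref{A} gives
\begin{align}
\Ez\Var Z(U\cap A)=\frac12\sigma(U)+\theta\big(\Var Z(U)-\sigma(U)\big).
\label{identity}
\end{align}
Since $\Ez Z(U\cap A)=Z(U)/2$ and the variance is convex, the left side is at least $\Var Z(U)/4$. Therefore
\begin{align}
\Var Z(U)\le\frac{1/2-\theta}{1/4-\theta}\,\sigma(U)\le3\sigma(U)\qquad\text{for every }U\subseteq W.
\label{three}
\end{align}
Substituting \eqref{three} into \eqref{identity} gives $\Ez\Var Z(W\cap A)\le(1/2+2\theta)\sigma(W)$.
Applying \eqref{three} for each $z$ to the set $C=W\cap(A\setminus B)$ gives $\Ez\Var Z(C)\le3\,\Ez\sigma(C)\le12\theta\sigma(W)$.
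As $Z(W\cap B)=Z(W\cap A)-Z(C)$, the lemma follows from the triangle inequality in $L^2$.
\end{proof}

These lemmas combine as follows.

\begin{proof}[Proof of Theorem \ref{main}]
For (ii), put $c_v^*=|V_j|^{-1/2}$ for $v\in V_j$. Then $\|\c^*\|_2^2=r$, and $\alpha(G,\c^*)<3\delta r$ by (P1). Lemma \ref{cover} gives $D(G,\c^*)\ge r/(6\delta)=K\|\c^*\|_2^2$.

For (i), let $\X$ be $G$-dependent and $\c$-bounded. Write $Y_v=X_v-\E{X_v}$, $Y(U)=\sum_{v\in U}Y_v$ and $M=\|\c\|_2^2$.
Let $j$ be the largest index in $[r]$ with $|V_{<j}|\le\eta^2M$. By the Cauchy--Schwarz inequality, $Y(V_{<j})\le\sum_{v\in V_{<j}}c_v\le\eta M$. Hence
\begin{align}
\Lambda(S_\X)\le\eta M+\Lambda\big(Y(V_{\ge j})\big).
\label{early}
\end{align}
If $j=r$, then $V_{\ge j}$ is an independent set, so the last term is at most $M/8$ and we are done.

Suppose that $j<r$, and write $d=d_j$. The maximality of $j$ gives $\eta^2M<rqm_j$.
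So the set $H_0=\{v\in V_{>j}:c_v>d^{-5}\}$ satisfies
\begin{align*}
|H_0|\le d^{10}M\le rq\eta^{-2}d^{10}m_j\le d^{12}m_j/2,
\end{align*}
provided that $N^2\ge2rq\eta^{-2}$.
Take $W$ and the orientation from Lemma \ref{orient}.
Let $B=B(z)$ consist of the vertices of $A\cap V_{\ge j}$ that have no out-neighbour in $A$.
By \eqref{A}, every $v\in V_{\ge j}$ satisfies $\P{v\in A\setminus B}\le4\theta$, and so
\begin{align*}
p_v:=\P{v\in B}\ge1/2-4\theta\ge1/4.
\end{align*}

Put $Z_v=Y_v/p_v$ for $v\in V_{\ge j}$. Then $Y(V_{\ge j})=\Ez\sum_{v\in B}Z_v$.
The set $B$ contains no oriented edge, so every vertex of $B\setminus W$ is isolated in $G[B]$.
By convexity and independence,
\begin{align}
\Lambda\big(Y(V_{\ge j})\big)\le\Ez\sum_{v\in B\setminus W}\Lambda(Z_v)+\Ez\Lambda\big(Z(W\cap B)\big).
\label{split}
\end{align}
For the first term, Hoeffding's lemma and the inequality $1/p_v\le\kappa$ give
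\begin{align}
\Ez\sum_{v\in B\setminus W}\Lambda(Z_v)\le\sum_{v\in V_{\ge j}\setminus W}\frac{c_v^2}{8p_v}\le\frac\kappa8\sum_{v\in V_{\ge j}\setminus W}c_v^2.
\label{heavy}
\end{align}
For the second term, note that $|Z_v|\le4c_v\le4d^{-5}$ for $v\in W$.
By (P2), Lemma \ref{small} applies to $G[W\cap B]$ with $\Delta=d^2$, $b_v=4c_v$ and $\tau=4d^{-5}$. Its error term is at most $576M/d$, which is at most $\eta M$ provided that $N\ge576/\eta$.
Also $\Var Z_v\le c_v^2/(4(1/2-4\theta)^2)$. So Lemma \ref{variance} and the definition of $\kappa$ give
\begin{align}
\Ez\Lambda\big(Z(W\cap B)\big)\le\frac12\Ez\Var Z(W\cap B)+\eta M\le\frac\kappa8\sum_{v\in W}c_v^2+\eta M.
\label{light}
\end{align}

Combining \eqref{early}--\eqref{light} with \eqref{kappa}, we obtain
\begin{align*}
\Lambda(S_\X)\le\frac{\kappa+16\eta}{8}M\le\frac{2+\eps}{8}\|\c\|_2^2.
\end{align*}
None of the conditions on $N$ involves $\c$ or $\X$, so $h(G)\le2+\eps$.
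\end{proof}

\subsection{Proof of Theorem \ref{equal}}

We use an operation on graphs that adds at most one to the Hoeffding constant, while each application to our graphs roughly halves the independence ratio.
Given a graph $F$ on a vertex set $U$, let $F'$ be the graph on $\{-1,1\}^U\times U$ with two kinds of edges:
\begin{enumerate}[label=(E\arabic*)]
\item $(x,u)$ is adjacent to $(x,v)$ whenever $\{u,v\}\in E(F)$;
\item $(x,u)$ is adjacent to $(y,u)$ whenever $x_u\ne y_u$.
\end{enumerate}
Thus each $x\in\{-1,1\}^U$ indexes an induced copy of $F$.
For $z\in\{-1,1\}^U$, put
\begin{align*}
B_z:=\{(x,u):x_u=z_u\}.
\end{align*}
This set contains no edge of type (E2), so its parts in different copies are non-adjacent.

A covering argument pays a factor $2$ for passing to $B_z$.
However, a single copy sees $B_z$ as a uniformly random subset of its vertices, and for bounded variables such a sample can be undone at an additive cost.

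\begin{lm}
For every graph $F$, we have $h(F')\le h(F)+1$.
\label{plusone}
\end{lm}

\begin{proof}
Let $(Y_{x,u})$ be centred, $F'$-dependent and $\c$-bounded, and let $z$ be uniform on $\{-1,1\}^U$.
The coefficient $1+x_uz_u$ has mean $1$ and vanishes outside $B_z$. By convexity and independence,
\begin{align}
\Lambda\Big(\sum_{x,u}Y_{x,u}\Big)
\le\Ez\Lambda\Big(\sum_{x,u}(1+x_uz_u)Y_{x,u}\Big)
=\sum_x\Ez\Lambda\Big(\sum_u(1+x_uz_u)Y_{x,u}\Big).
\label{copies}
\end{align}

Fix $x$. Put $S_x=\sum_uY_{x,u}$, and let $\mu_u$ be the midpoint of an interval of length $c_{x,u}$ containing $Y_{x,u}$.
Subtracting the constant $\sum_ux_uz_u\mu_u$ inside $\Lambda$ changes its value by that constant, whose average over $z$ is $0$.
The signs $(x_uz_u)_{u\in U}$ are independent and uniform. So the concavity of the logarithm shows that the term of \eqref{copies} indexed by $x$ is
\begin{align*}
\Ez\Lambda\Big(S_x+\sum_ux_uz_u(Y_{x,u}-\mu_u)\Big)
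\le\log\E{e^{S_x}\prod_u\cosh(Y_{x,u}-\mu_u)}
\le\Lambda(S_x)+\frac18\sum_uc_{x,u}^2,
\end{align*}
where the last step uses $\cosh y\le e^{y^2/2}$ and $|Y_{x,u}-\mu_u|\le c_{x,u}/2$.
The vector $(Y_{x,u})_{u\in U}$ is $F$-dependent, so $\Lambda(S_x)\le h(F)\sum_uc_{x,u}^2/8$. Summing over $x$ proves the lemma.
\end{proof}

To follow the independence ratio through the iteration, we also track it in random induced subgraphs.
For $\rho\in(0,1]$, let
\begin{align*}
a(F,\rho):=\frac{\E{\alpha(F[R])}}{|V(F)|},
\end{align*}
where $R$ contains each vertex of $F$ independently with probability $\rho$.

\begin{lm}
For every graph $F$ on $U$ and every $\rho\in(0,1]$, we have $a(F',\rho)\le a(F,\rho/2)+0.6\cdot2^{-|U|/2}$.
\label{halve}
\end{lm}

\begin{proof}
Let $n'=|U|2^{|U|}$, and let $R$ contain each vertex of $F'$ independently with probability $\rho$.
By (E2), the vertices $(x,u)$ of an independent set that have a given second coordinate $u$ all have the same sign $x_u$.
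So every independent set lies in some $B_z$, and $\alpha(F'[R])=\max_z\alpha_z$, where
\begin{align*}
\alpha_z:=\alpha(F'[R\cap B_z])=\sum_x\alpha\big(F[\{u:x_u=z_u,\ (x,u)\in R\}]\big).
\end{align*}
If $x$ is uniform and independent of $R$, the set in braces contains each $u$ independently with probability $\rho/2$. Hence $\E{\alpha_z}=n'a(F,\rho/2)$ for every $z$.

Changing the membership of one vertex in $R$ changes $\alpha_z$ by at most $1$. The bounded difference inequality \cite{mcdiarmid}, in its moment-generating form, gives $\E{e^{s(\alpha_z-\E{\alpha_z})}}\le e^{s^2n'/8}$ for $s>0$.
Summing over the $2^{|U|}$ values of $z$ and using Jensen's inequality, we find
\begin{align*}
\E{\max_z\alpha_z}-n'a(F,\rho/2)\le\min_{s>0}\left(\frac{|U|\log2}{s}+\frac{sn'}{8}\right)=\sqrt{\frac{\log2}{2}}\;n'2^{-|U|/2}.
\end{align*}
The square root is less than $0.6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equal}]
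Let $G_0$ be the edgeless graph on $2k$ vertices, let $G_{i+1}=G_i'$, and take $G=G_k$.
Lemma \ref{plusone} gives $h(G)\le k+1$.

The orders $n_i=|V(G_i)|$ satisfy $n_0=2k$ and $n_{i+1}\ge4n_i\ge n_i+6$. Since $a(G_0,\rho)=\rho$, Lemma \ref{halve} gives
\begin{align*}
\frac{\alpha(G)}{n}=a(G_k,1)\le2^{-k}+0.6\sum_{i\ge0}2^{-k-3i}\le2^{1-k}.
\end{align*}
Then $\chi_f(G)\ge n/\alpha(G)\ge2^{k-1}$, and $D(G,\mathbf1)\ge n^2/(2\alpha(G))\ge2^{k-2}n$ by Lemma \ref{cover}.

It remains to check that $F'$ is triangle-free whenever $F$ is.
An edge of $F'$ changes exactly one of the two coordinates, and no coordinate can change exactly once around a triangle. So all edges of a triangle have the same type.
Type (E1) would give a triangle in $F$, and the edges of type (E2) form a bipartite graph.
\end{proof}

\section{Discussions}

Corollary \ref{inf} determines how small the Hoeffding constant can be when the fractional chromatic number is large: asymptotically, it forces no more than a single edge does.
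By Theorem \ref{main}, replacing independent sets with forests does not close this gap.
Our proofs concern sums. They use both the boundedness of the variables and the strong form of Definition \ref{dep}, and we make no claim for general Lipschitz functions or for weaker notions of dependency graph.
The graphs are very large, and we have not tried to minimise their order.

The closest earlier results known to us are combinatorial. They concern the Hall ratio, the maximum of $|V(H)|/\alpha(H)$ over the subgraphs $H$ of a graph.
Dvo\v r\'ak, Ossona de Mendez and Wu \cite{dow} showed that it can be bounded while $\chi_f$ is arbitrarily large, and it was recently shown that it can then even be arbitrarily close to $2$ \cite{hall}.
Theorem \ref{main} is a probabilistic counterpart of the latter result.
A small Hall ratio makes covering bounds efficient for equal ranges.
In contrast, \eqref{main-ie} also holds at $\c^*$, where every independent set carries a small fraction of the weight.
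The bound \eqref{three} is the standard vector-colouring estimate, and set systems similar to our labels were used by Karger, Motwani and Sudan \cite{kms} to separate vector colourings from ordinary ones.
The role of the levels is to upgrade this variance bound to a bound on the whole moment-generating function.

One question remains open. For equal ranges, Theorem \ref{equal} gives a factor $O(\log K)$ on certain graphs with $\alpha(G)\le n/K$.
We do not know whether the logarithm is necessary, or even whether the best factor must tend to infinity with $K$.

\end{document}
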